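# The number of dual cuts needed for the close-enough TSP

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies the dual cuts that Araya, Angulo and Castro derive from the perspective formulation of the Close-Enough Traveling Salesman Problem (CETSP) with disks in the plane. We ask how many of these cuts, chosen in the best possible way, are needed to certify a lower bound of $1-\varepsilon$ times the optimum. For $n$ neighborhoods and $0\le\varepsilon\le 1/2$, the logarithm of the worst-case number is $\Theta(n\ln\min\{n,(\ln n)/\varepsilon\})$, and it is $\Theta(n\ln\min\{n,1/\varepsilon\})$ for equal radii. Thus, in the worst case, optimality takes $(n!)^{1-o(1)}$ cuts and a fixed positive gap takes $2^{\Theta(n\ln\ln n)}$. The lower bounds hold without nested disks, and they extend to branch-and-cut with arbitrary disjunctions and valid inequalities in the arc variables.

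We also consider uniformly random centers in a square, with a sufficiently small fixed common radius. With high probability, certifying half of the optimum takes $2^{\Theta(n)}$ perspective cuts, whereas polynomially many cuts of the sequence-based formulation suffice for any fixed $\varepsilon>0$. In this measure, the ranking of the two decompositions observed on small instances is reversed.

**Keywords:** Traveling Salesman Problem, Perspective Formulation, Benders Decomposition, Branch-and-Cut Complexity

## 1 Introduction

The Traveling Salesman Problem (TSP) asks for a shortest closed route through a set of locations. In the Close-Enough TSP (CETSP), each location is replaced by a disk, and the route only has to touch it. The problem models tasks that can be performed at a distance, such as reading meters by radio.

Mennell [2] gave the first formulation of the CETSP. Behdani and Smith [3] obtained bounds by discretizing the disks, and Coutinho et al. [4] designed a branch-and-bound algorithm over partial visit sequences. More recently, Araya et al. [1] compared an arc-based formulation (ABF), a sequence-based formulation (SBF), and a perspective-based formulation (PBF) adapted from graphs of convex sets [5, 6]. Their best procedure, PBF-D, combines a TSP master problem with cuts obtained from the dual of PBF. The analogous decomposition of SBF, called SBF-D, solved none of their instances.

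An enumerative cut raises the estimate of a single tour. A dual cut can do more: under suitable conditions, it is tight at all equally long reorderings of a straight stretch of the tour [1, Proposition 6]. This suggests the question studied here. Out of the $(n-1)!$ cuts that enumeration could require, how many are really needed?

Related questions have been studied in other settings. Hijazi et al. [7] gave a convex integer program that needs exponentially many outer-approximation iterations. Basu et al. [8, 9] related the size of optimality certificates to Helly numbers, and our passage from trees to coverings is in that spirit. Dey et al. [10] constructed TSP instances that need exponential trees even with general disjunctions. For random Euclidean TSP instances, Frieze and Pegden [11] proved a lower bound of $e^{\Omega(n/\log^6 n)}$ leaves under the Held–Karp bound, and Pegden and Sevekari [12] treated comb inequalities of bounded size. These TSP results exploit the gap between the TSP polytope and a relaxation of it. Our lower bounds hold even when the whole polytope is available. We know of no earlier nontrivial bound on the number of dual cuts for the CETSP.

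In this paper, we determine the worst-case number of dual cuts, up to a constant factor in the exponent, for every relative gap between $0$ and $1/2$. For a fixed positive gap, it is singly exponential when the radii are equal, but the exponent gains a factor $\ln\ln n$ when they are arbitrary. On dense random instances with equal small radii, we show that the exponent is proportional to the fraction of the optimum being certified, over the range stated in Theorem 2. For a fixed small radius and a fixed positive gap, SBF-D needs only polynomially many cuts on the same instances.

Section 2 defines the problem and the cuts. Section 3 relates their number to the continuous relaxation and to branch-and-cut. Sections 4 and 5 treat worst-case and random instances, and Section 6 concludes. The proofs are in Appendices A–D.

## 2 Problem description

Let $N=\{1,\dots,n\}$, and let $A$ be the set of ordered pairs of distinct locations. The neighborhood of $i\in N$ is the closed disk $D_i$ with center $c_i$ and radius $r_i$. Location 1 is the depot, with $r_1=0$. An instance has *equal radii* if $r_2=\dots=r_n$. It is *reduced* if no neighborhood contains another, so that the preprocessing of [1] removes nothing.

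Let $\mathcal T$ be the set of incidence vectors of directed tours. For $x\in\mathcal T$, let $L(x)$ be the length of a shortest route that visits the disks in that order, and let $L^*=\min_{x\in\mathcal T}L(x)$. We write $m_{ij}$ for the distance between $D_i$ and $D_j$, and $B$ for the closed unit disk centered at the origin. The unsubscripted letters $c$ and $C$ denote positive absolute constants.

For any $x\ge0$ satisfying the degree constraints, the value of PBF at $x$ is

$$F(x)=\min\Big\{\sum_{(i,j)\in A}\|p_i^{ij}-p_j^{ij}\| :\ p_i^{ij}\in x_{ij}D_i,\ \ p_j^{ij}\in x_{ij}D_j,\ \ \sum_j p_i^{ij}=\sum_k p_i^{ki}\Big\}.\tag{1}$$

On tours, $F(x)=L(x)$. Dualizing the equalities with multipliers $\eta_i\in\mathbb R^2$ gives the linear function

$$W_\eta(x)=\sum_{(i,j)\in A}w_{ij}(\eta)x_{ij},\qquad w_{ij}(\eta)=\min_{p\in D_i,\,p'\in D_j}\big\{\|p'-p\|+\eta_i^\top p-\eta_j^\top p'\big\}.\tag{2}$$

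By the minimax theorem, $F(x)=\sup_\eta W_\eta(x)$ and

$$w_{ij}(\eta)=\eta_i^\top c_i-\eta_j^\top c_j+\max_{\gamma\in B}\big\{(c_j-c_i)^\top\gamma-r_i\|\eta_i-\gamma\|-r_j\|\eta_j-\gamma\|\big\}.\tag{3}$$

The first two terms of (3) cancel in $W_\eta(x)$ by the degree constraints. Hence, projecting each $\eta_i$ onto $B$ cannot decrease $W_\eta(x)$, and $F(x)=\max_{\eta\in B^n}W_\eta(x)$.

The master problem of PBF-D minimizes $m^\top x+\theta$ over tours. A *dual cut* is an inequality

$$m^\top x+\theta\ge W_\eta(x).\tag{4}$$

Up to the sign of $\eta$, this is cut (15) of [1] with its strongest coefficients. The constraint $\theta\ge0$ is the case $\eta=0$.

For $b\le L^*$, the *cut number* $\kappa(b)$ is the smallest size of a set of multiplier vectors such that every tour $x$ satisfies $W_\eta(x)\ge b$ for some $\eta$ in the set. Equivalently, it is the smallest number of cuts (4) that raise the value of the integer master problem to $b$. Since each tour has a tight cut, $\kappa(b)\le(n-1)!$.

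All our proofs use the following reading of (2). For a tour $x$,

$$W_\eta(x)=\min_{p_i^-,\,p_i^+\in D_i}\Big\{\sum_{(i,j):\,x_{ij}=1}\|p_j^--p_i^+\|+\sum_{i\in N}\eta_i^\top(p_i^+-p_i^-)\Big\}.\tag{5}$$

The traveler enters $D_i$ at $p_i^-$ and *jumps* to $p_i^+$, at a possibly negative price set by $\eta_i$. A cut is strong at $x$ only if its prices anticipate the directions in which $x$ crosses the disks.

## 3 Relaxations and branch-and-cut

### 3.1 The value of a single cut

An example in [1, Proposition 4] averages a tour with its reverse. The same device determines the value of the relaxation on every instance.

**Proposition 1.** *Suppose that the continuous relaxation $\bar{\mathcal X}$ of the tour constraints is invariant under reversing all arcs. Then the continuous relaxation of PBF has value $\min_{x\in\bar{\mathcal X}}m^\top x$. Moreover, $\kappa(b)=1$ if and only if $b\le\min_{x\in\mathcal T}m^\top x$.*

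The hypothesis holds for the subtour relaxation without symmetry breaking. In that case, PBF has exactly the root bound of its master problem before any cut is generated.

### 3.2 Branch-and-cut procedures

We consider procedures based on ABF or PBF, on their polyhedral outer approximations, or on the decompositions of any of these given in [1]. A procedure may branch on arbitrary linear disjunctions in $x$, and it may add any linear inequality in $x$ that is valid for the tours of the current node. It may also add any number of dual cuts. Finally, it may add the enumerative cuts $\theta\ge g(x)$ of [1], where $g$ is affine and nonpositive at all tours but one. Other cuts involving continuous variables are outside this model.

**Proposition 2.** *If such a procedure proves the lower bound $b$, then its number of leaves plus its number of enumerative cuts is at least $\kappa(b)$. If a symmetry-breaking inequality keeps only one orientation of each tour, the sum is at least $\kappa(b)/2$.*

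## 4 Worst-case instances

Let $K(n,\varepsilon)$ be the maximum of $\kappa((1-\varepsilon)L^*)$ over instances with at most $n$ locations. Let $K_=(n,\varepsilon)$ be the maximum over those with equal radii. We read $1/0$ as $+\infty$.

**Theorem 1.** *As $n\to\infty$, uniformly for $0\le\varepsilon\le1/2$,*

$$\ln K(n,\varepsilon)=\Theta\Big(n\ln\min\Big\{n,\frac{\ln n}{\varepsilon}\Big\}\Big),\qquad \ln K_=(n,\varepsilon)=\Theta\Big(n\ln\min\Big\{n,\frac1\varepsilon\Big\}\Big).$$

*For $\varepsilon=0$, both logarithms equal $(1-o(1))\,n\ln n$. The lower bounds hold for reduced instances.*

### 4.1 Upper bounds

Rounding each multiplier independently does not work, since (3) multiplies the error by a radius that may be much larger than $L^*$. Instead, we enlarge the disks to polygons with few normal directions, and round the dual solution while preserving complementary slackness at the polygons.

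**Proposition 3.** *For $n\ge3$ and $0<\varepsilon\le1/2$, every instance satisfies $\kappa((1-\varepsilon)L^*)\le((\ln n)/\varepsilon)^{Cn}$. With equal radii, $\kappa((1-\varepsilon)L^*)\le(1/\varepsilon)^{Cn}$.*

### 4.2 Lower bounds

A dual cut can handle reorderings within one straight stretch, but it cannot handle moving a disk between stretches with different directions. A disk that meets all sides of a regular polygon gives the following bound.

**Proposition 4.** *For $3\le q<n$, there is a reduced instance with $n$ locations and equal radii such that $\kappa((1-\varepsilon)L^*)\ge q^{n-q}$ whenever $0\le\varepsilon<q^{-3}$.*

For a constant gap, a wrong multiplier must cause a large loss. This happens on a short detour toward a large disk, where a small error in direction destroys the whole contribution of the detour. We repeat such detours at many scales, so that they account for almost all of the length of the routes we construct.

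**Proposition 5.** *For every fixed $\alpha\in(0,1]$ and all sufficiently large $n$, there is a reduced instance with at most $n$ locations such that $\ln\kappa(\alpha L^*)\ge c\,\alpha\,n\ln\ln n$.*

*Proof of Theorem 1.* The upper bounds follow from Proposition 3 and $\kappa\le(n-1)!$.

For $\varepsilon<1/27$, apply Proposition 4 with the largest integer $q\le n/2$ satisfying $q^3\varepsilon<1$. For $1/27\le\varepsilon\le1/2$, Theorem 2(a) below gives reduced instances with equal radii and $\ln\kappa(L^*/2)=\Omega(n)$. This proves the lower bound on $K_=$.

The lower bound on $K$ follows from $K\ge K_=$ and Proposition 5 with $\alpha=1/2$, because
$$\ln\min\{n,(\ln n)/\varepsilon\}\le\ln\ln n+\ln\min\{n,1/\varepsilon\}.$$
For $\varepsilon=0$, take $q=\lceil n/\ln n\rceil$ in Proposition 4. □

## 5 Random instances

We now draw the depot and the $n-1$ centers independently and uniformly from the unit square, and give every non-depot disk radius $r$. Up to scaling, this is the generator of [1] with no variation among radii. The results hold whether or not the disks containing the depot are then deleted. After deletion, the instance is almost surely reduced.

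We compare (4) with two other families of cuts. A *cut with memory $w$* is defined by (5), except that $\eta_i$ may depend on the ordered lists of the $w$ predecessors and $w$ successors of $i$ in the tour. Its value is at most $L(x)$, as one may take $p_i^-=p_i^+$. Let $\kappa_w(b)$ be the corresponding cut number, so that $\kappa_w(b)\le\kappa_0(b)=\kappa(b)$.

The second family comes from SBF-D, where $z_{it}=1$ means that location $i$ is visited at stage $t$, and the master minimizes $\theta$. Its dual cuts [1, (21)] are

$$\theta\ge\sum_{i,t\in N}\big(c_i^\top(\gamma_{t-1}-\gamma_t)-r_i\|\gamma_{t-1}-\gamma_t\|\big)z_{it},\qquad\gamma_1,\dots,\gamma_n\in B,\quad\gamma_0=\gamma_n.\tag{6}$$

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $w\ge0$ be an integer, and suppose that $C\sqrt{(w+1)\ln n/n}\le r\le1/C$. With probability $1-o(1)$, both statements below hold.*

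*(a) For every $\alpha$ with $Cr^2\le\alpha\le1/2$,*
$$\frac{c\,\alpha n}{w+1}\le\ln\kappa_w(\alpha L^*)\le\ln\kappa(\alpha L^*)\le C\alpha n.$$

*(b) For every $\varepsilon\in(0,1)$, some set of at most $n^{C/(\varepsilon^8r^2)}$ cuts (6) raises the value of the integer master of SBF-D to at least $(1-\varepsilon)L^*$.*

Thus, for fixed small $r$ and fixed $\varepsilon\in(0,1/2]$, SBF-D needs polynomially many cuts and PBF-D needs exponentially many.

In view of Proposition 1, one might hope to remove the difficulty by using undirected edges. The method of Marcucci [6] gives such a formulation, with tour variables $y_e$, objective $\sum_{e=\{i,j\}}\|p_i^e-p_j^e\|$, and point constraints

$$p_i^e\in y_eD_i,\qquad p_i-p_i^e\in(1-y_e)D_i,\qquad\sum_{e\ni i}p_i^e=2p_i.\tag{7}$$

The lower bound of Theorem 2(a) applies to this formulation as well.

**Proposition 6.** *For $n\ge3$, any branch-and-cut tree for (7) that proves the lower bound $b$, using linear disjunctions in $y$ and linear inequalities in $y$ valid for the tours of each node, has at least $\kappa_1(b)$ leaves.*

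## 6 Conclusions

We determined the worst-case number of perspective dual cuts for gaps up to $1/2$, within a constant factor in the exponent. At a fixed positive gap, far fewer than $(n-1)!$ cuts suffice, but for exact optimality the worst-case exponent is asymptotically that of enumeration. On random instances with a small fixed common radius and a fixed positive gap, indexing the multipliers by stage rather than by location reduces the number of cuts from exponential to polynomial.

The results are asymptotic and do not conflict with the experiments of [1], where $n\le30$. Our upper bounds concern well-chosen cuts, which need not be those returned by a solver. Future research could test whether the sparse cuts of Theorem 2(b) help in practice, and could determine the constants in the exponents.

## Appendix A Proofs

*Proof of Proposition 1.* Using a closest pair of points of $D_i$ and $D_j$ in both coefficients gives $w_{ij}(\eta)+w_{ji}(\eta)\le2m_{ij}$. If $x^R$ denotes the reverse of $x$, it follows that

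$$W_\eta(x)+W_\eta(x^R)\le2m^\top x\qquad\text{for every }\eta.$$

Hence $F((x+x^R)/2)\le m^\top x$. Since also $F(x)\ge W_0(x)=m^\top x$, the first claim follows. The displayed inequality also shows that no single cut certifies more than $\min_{x\in\mathcal T}m^\top x$, and $\eta=0$ certifies this value. □

*Proof of Proposition 2.* Fix a leaf, and let $X$ be the set of its tours at which no enumerative cut was generated. Suppose that $X\ne\emptyset$, and let $x\in\operatorname{conv}X$. Then $x$ satisfies all constraints of the leaf on the arc variables, and every enumerative cut has a nonpositive right-hand side at $x$.

We claim that $x$ extends to a feasible solution of the leaf relaxation with value $F(x)$.

- For PBF, this holds by definition, and for ABF it follows from [1, Proposition 1]. It therefore holds for their outer approximations.
- In a master built on an approximation, use that solution with $\theta=0$.
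- In a master with objective $m^\top x+\theta$, use $\theta=F(x)-m^\top x\ge0$.

All dual cuts are satisfied, since $W_\eta(x)\le F(x)$.

Thus $F\ge b$ on $\operatorname{conv}X$. The function $W_\eta(x)$ is concave in $\eta$ and linear in $x$, so the minimax theorem gives one $\eta\in B^n$ with $W_\eta\ge b$ on $X$. One further multiplier vector for each enumerated tour covers all remaining tours.

With symmetry breaking, this covers one orientation of every tour. The other orientation is covered by the negated multipliers, since $W_{-\eta}(x^R)=W_\eta(x)$. □

*Proof of Proposition 4.* Let $v_1,\dots,v_q$ be the vertices of a regular polygon inscribed in $B$. Let $u_s$ be the unit direction from $v_s$ to $v_{s+1}$, with cyclic indices. Choose $r<1$ so that the middle half of every side lies in the interior of $rB$.

The depot is $v_1$. For $s=2,\dots,q$, take the disk of radius $r$ centered at $(1+r)v_s$. Add $n-q$ *central* disks of radius $r$ with distinct centers. Choose these centers so close to the origin that the disks contain all middle halves and avoid $v_1$. The instance is reduced.

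The polygon is a feasible route of length $2q\sin(\pi/q)$. Conversely, given any feasible route, choose points $a_s$ maximizing $v_s^\top p$ over its convex hull, in cyclic order. Then $v_s^\top a_s\ge1$. The route is at least as long as the perimeter of its hull, which is at least

$$\sum_s u_s^\top(a_{s+1}-a_s)=\sum_s(u_{s-1}-u_s)^\top a_s=2\sin(\pi/q)\sum_sv_s^\top a_s.$$

Hence $L^*=2q\sin(\pi/q)$.

Each of the $q^{n-q}$ assignments of central disks to sides defines a tour along the polygon, where the disks of one side are ordered by index. Suppose that $x$ assigns disk $i$ to side $s$. In (5), follow the polygon, but jump over the middle half of this side inside $D_i$. The other disks of the side are visited at the ends of the jump. This gives

$$W_\eta(x)\le L^*-(1-\eta_i^\top u_s)\sin(\pi/q).$$

If $\eta\in B^n$ and $W_\eta(x)\ge(1-\varepsilon)L^*$, then

$$\|\eta_i-u_s\|^2\le2(1-\eta_i^\top u_s)\le4q\varepsilon<4/q^2.$$

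Distinct directions $u_s$ are at least $2\sin(\pi/q)\ge4/q$ apart, so $\eta_i$ determines $s$. Each cut therefore serves at most one of these tours. □

## Appendix B Rounding of dual solutions

This appendix proves Proposition 3. Its first step uses the quadratic accuracy of polygonal approximation, which goes back to Dudley [13]. Sparsifying the convex hull of a route is an idea of Antoniadis et al. [14], used there for hyperplane neighborhoods. Treating the dyadic classes of radii separately is standard, as in [15].

### B.1 Repairing near misses

**Lemma 1.** *Let $k\ge4$ be an integer, let $0<\rho\le\ell$, and let $\Gamma$ be a closed curve of length at most $\ell$. One can add closed detours of total length at most $756\ell/k$ so that the resulting curve meets every disk of radius at least $\rho$ whose distance from $\Gamma$ is at most $\rho/k^4$.*

*Proof.* Put $\sigma=\rho/k^2$, and split $\Gamma$ into at most $2\ell/\sigma$ arcs of length at most $\sigma$. Fix an arc and place the origin on it. Let $u_1,\dots,u_k$ be equally spaced unit vectors, and let $a_j$ maximize $u_j^\top p$ on the arc. With cyclic indices, define

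$$g_j=(a_{j+1}-a_j)^\top u_{j+1}+(a_j-a_{j+1})^\top u_j.$$

Both terms are nonnegative. Summation by parts gives

$$\sum_jg_j=\sum_ja_j^\top(2u_j-u_{j-1}-u_{j+1})=\Big(2-2\cos\frac{2\pi}k\Big)\sum_ja_j^\top u_j\le\frac{40\sigma}k.$$

Put $h_j=g_j+2\rho/k^4$, so that $\sum_jh_j\le42\sigma/k<\rho$. From $a_j$, travel to the circle of radius $h_j$ around $a_j$, traverse it, and return. This costs at most $9h_j$. The total over all arcs is at most $756\ell/k$.

Consider a disk as in the statement that misses $\Gamma$, and let $p$ be a point of $\Gamma$ nearest to it. Write its center as $p+dv$, with $\|v\|=1$ and $d\ge\rho$. For some $j$, we have $v=\lambda u_j+\mu u_{j+1}$ with $\lambda,\mu\in[0,1]$. On the arc containing $p$, the choice of $a_j$ and $a_{j+1}$ gives $(p-a_j)^\top v\le g_j$. Hence

$$\|p+dv-a_j\|^2\le d^2+2dg_j+\sigma^2\le\Big(d+g_j+\frac{\sigma^2}{2\rho}\Big)^2.$$

The disk is therefore within distance $h_j$ of $a_j$. Its radius exceeds $h_j$, so it meets the added circle. □

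### B.2 Polygonal neighborhoods

If $L^*=0$, one cut suffices. Otherwise, normalize so that $c_1=0$ and $L^*=1$, and put $\rho_i=\min\{r_i,1\}$. Cover the values $\rho_i\ge1/n$ by $s\ge1$ intervals $[\rho,2\rho)$ with $\rho\le1$. We can take $s\le\log_2n+2$ in general, and $s=1$ for equal radii. Set

$$k=\lceil1600s/\varepsilon\rceil,\qquad J=2k^4.$$

For each $i\ne1$, we choose a finite set $E_i$ of normals and define

$$P_i=\Big\{p:\ \nu^\top p\ge\min_{p'\in D_i}\nu^\top p'\ \ \forall\nu\in E_i\Big\}\supseteq D_i.$$

There are three cases.

1. If $r_i\le J$, let $E_i$ be the set $E$ of the $8J$ integer vectors of maximum norm $J$. Consecutive normals make an angle of at most $1/J$. Every point of $P_i$ is thus within $r_i(\sec(1/(2J))-1)\le r_i/J^2\le\rho_i/J$ of $D_i$.
2. If $r_i>J$ and $D_i\supseteq\frac12B$, let $E_i=\emptyset$.
3. Each remaining disk has $\|c_i\|>r_i-1/2$. Put $v_i=c_i/\|c_i\|$ and $d_i=\|c_i\|-r_i$. Group these disks into at most $7J$ classes, within which the vectors $v_i$ differ by at most $1/J$. In each class, choose a *representative* $j$ with the largest $d_j$. Let $E_j=\{v_j\}$, and let $E_i=\emptyset$ for the other members.

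In the third case, let $p\in P_j\cap\frac12B$, and let $i$ belong to the class of $j$. Then $v_i^\top p\ge d_i-1/(2J)$ and $\|c_i\|-v_i^\top p\ge J/2$. Therefore

$$\|c_i-p\|\le\sqrt{(\|c_i\|-v_i^\top p)^2+1/4}\le\|c_i\|-v_i^\top p+\frac1{4J}\le r_i+\frac1J.$$

Now consider a closed curve through the depot that meets every $P_i$ and has length at most 1. It lies in $\frac12B$, so it passes within $\rho_i/J$ of every $D_i$. Apply Lemma 1 to this curve once for each of the $s$ intervals, and visit the disks with $\rho_i<1/n$ by direct detours. This gives a feasible route at an extra cost of at most $756s/k+2/J\le\varepsilon/2$. Consequently,

$$\text{every closed curve through the depot that meets all }P_i\text{ has length at least }1-\varepsilon/2.\tag{B1}$$

### B.3 The rounded cuts

Fix a tour $x$ with visit order $1,i_1,\dots,i_{n-1}$. Choose $p_t\in P_{i_t}$ minimizing $\Lambda=\sum_{t=1}^n\|p_t-p_{t-1}\|$, where $p_0=p_n=0$. By (B1), $\Lambda\ge1-\varepsilon/2$.

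Since the constraints are polyhedral, the optimality conditions give $\gamma_1,\dots,\gamma_n\in B$ with $\gamma_t^\top(p_t-p_{t-1})=\|p_t-p_{t-1}\|$, and coefficients $a_{t\nu}\ge0$ with

$$\gamma_t-\gamma_{t+1}=\sum_{\nu\in E_{i_t}}a_{t\nu}\,\nu\qquad(1\le t<n).$$

Moreover, $a_{t\nu}>0$ only if $\nu^\top p_t=\min_{p\in D_{i_t}}\nu^\top p$. We set $a_{t\nu}=0$ for $\nu\notin E_{i_t}$.

Let $h=\varepsilon/(100J^2)$, and round as follows.

- For each $\nu\in E$, round the partial sums $\sum_{t'\le t}a_{t'\nu}$ down to multiples of $h$, and let $a'_{t\nu}$ be their increments.
- For each representative, round its single coefficient down to a multiple of $h$.
- Round $\gamma_1$ to $\gamma_1'\in h\mathbb Z^2$, and define $\gamma'_{t+1}=\gamma'_t-\sum_\nu a'_{t\nu}\nu$.

Then

$$\|\gamma'_t-\gamma_t\|\le h\big(\sqrt2+8\sqrt2J^2+7J\big)\le\tau:=\varepsilon/5.$$

The new coefficients are nonnegative and vanish wherever the old ones do. Hence

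$$(\gamma'_t-\gamma'_{t+1})^\top p\ge(\gamma'_t-\gamma'_{t+1})^\top p_t\qquad\forall p\in D_{i_t}.\tag{B2}$$

Set $\eta_1=0$ and $\eta_{i_t}=\gamma'_t/(1+\tau)$. In (5), bound the length of the $t$-th arc from below by its inner product with $\gamma'_t/(1+\tau)\in B$. The entry points cancel, and (B2) gives

$$(1+\tau)W_\eta(x)\ge\sum_{t=1}^{n-1}\min_{p\in D_{i_t}}(\gamma'_t-\gamma'_{t+1})^\top p\ge\sum_{t=1}^n\gamma_t'^\top(p_t-p_{t-1})\ge(1-\tau)\Lambda.$$

Thus $W_\eta(x)\ge(1-2\tau)(1-\varepsilon/2)\ge1-\varepsilon$.

It remains to count the vectors $\eta$ produced as $x$ varies. There are $H\le\min\{n,7J\}$ representatives. Their order can be chosen in $H!\le(7J)^n$ ways. Their rounded coefficients lie in $h\mathbb Z\cap[0,2]$, which gives at most $(1+2/h)^n$ choices.

Next, specify for each location how many representatives precede it, in at most $(7J+1)^n$ ways. These data determine the translate of $h\mathbb Z^2$ that contains the vector $\gamma'_t$ of that location. Since $\|\gamma'_t\|\le2$, only $O(h^{-2})$ choices remain for each location.

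The total is $(J/h)^{O(n)}=(2s/\varepsilon)^{O(n)}$, which proves Proposition 3. □

## Appendix C A self-similar instance

This appendix proves Proposition 5. We build one gadget and iterate it in the manner of the Koch curve.

### C.1 The gadget

Let $q$ be a large integer, and put

$$\delta=q^{-6},\qquad\tau=\delta^3,\qquad u(\psi)=(\sin\psi,\cos\psi),\qquad\Psi=(2q^2+1)\delta.$$

For $s=1,\dots,q$, let $\psi_s=2qs\delta$. The *target* $G_s$ is the disk of radius $1/2$ centered at $(1/2+\tau)u(\psi_s)$. It protrudes from $B$ by $\tau$. Define

$$a_s=(1-\tau)u(\psi_s+\delta),\qquad b_s=(1+\tau)u(\psi_s+\delta),\qquad z_s^\pm=(1-4\delta^2)u(\psi_s\pm2\delta),$$

$$U=B\cup\bigcup_s\Big(G_s+\frac{\delta^2}5B\Big),\qquad o^\pm=(\pm10,\,1-\Psi^2).$$

The points $a_s$ and $z_s^\pm$ lie in the interior of $B$. The *diamond* of a segment is the closed rhombus that has the segment as a diagonal and angles of $60^\circ$ at its endpoints.

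**Lemma 2.** *For sufficiently large $q$, the following hold.*

*(a) We have $z_s^\pm\in G_s$ and $\operatorname{dist}(a_s,G_s)\le\delta^2$.*

*(b) The cones $C_s=\{\Delta:\Delta^\top(z_s^+-a_s)>0,\ \Delta^\top(z_s^--a_s)>0\}$ are pairwise disjoint.*

*(c) A closed curve that meets all targets and is not contained in $U$ has length at least $q\delta^2/5$ inside $U$.*

*(d) There is a polygonal path from $o^-$ to $o^+$ with length at most $20+25\delta^2$, with at most $q^{19}$ edges, and with every $b_s$ as a vertex. The diamonds of its edges have disjoint interiors, avoid $U$, and lie in the diamond of $[o^-,o^+]$. The interior of the latter diamond contains $U$.*

*Proof.* Use coordinates in which $u(\psi_s)=(0,1)$. Up to errors of order $\delta^3$, the center of $G_s$ is $(0,1/2)$, and

$$a_s=(\delta,\,1-\delta^2/2),\qquad z_s^\pm=(\pm2\delta,\,1-6\delta^2).$$

The squared distances of these points from the center are $1/4+\delta^2/2+O(\delta^3)$ and $1/4-2\delta^2+O(\delta^3)$, respectively. This proves (a).

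In the same coordinates, $z_s^\pm-a_s$ is a positive multiple of $(\pm1,-\beta_\pm)$, where $0<\beta_\pm\le6\delta$. Thus every vector of $C_s$ makes an angle of at most $6\delta$ with $-u(\psi_s)$. The angles $\psi_s$ are at least $2q\delta$ apart, which proves (b).

For (c), if the curve has a point of norm at most $1-q\delta^2$, then it has length at least $q\delta^2$ inside $B$. Otherwise, choose a point $y_s\in G_s$ on the curve for each $s$. If $\beta$ is the angle between $y_s$ and $u(\psi_s)$, membership in $G_s$ gives

$$1-q\delta^2<\|y_s\|\le(1+2\tau)\cos\beta.$$

Hence $\beta\le2\sqrt q\,\delta$, and the points $y_s$ are at least $q\delta$ apart. The disks of radius $\delta^2/5$ around them are disjoint and lie in $U$. The curve leaves each of these disks, which proves (c).

For (d), let $\Pi$ be the intersection of the half-planes $u(\psi)^\top p\le1+\tau$, where $\psi$ ranges over the odd multiples of $\delta$ in $[-\Psi,\Psi]$. Each $\psi_s$ is an even multiple of $\delta$. In any of these directions, the support function of $G_s+(\delta^2/5)B$ is therefore at most

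$$(1/2+\tau)\cos\delta+1/2+\delta^2/5\le1.$$

Thus $U+\tau B\subseteq\Pi$.

The boundary of $\Pi$ is the graph of a function $f$ whose slopes are at most $\tan\Psi$ in absolute value. For $|\xi|\ge2\Psi$,

$$f(\xi)\le\frac{1+\tau-|\xi|\sin\Psi}{\cos\Psi}<1-\Psi^2.$$

Take the graph of $\max\{f,1-\Psi^2\}$ over $[-10,10]$. Its length is at most $20+2\Psi\tan^2\Psi\le20+25\delta^2$, and its distance from $U$ is at least $\tau$. It contains $b_s$, since $b_s$ lies on the boundary of $\Pi$ at height at least $\cos\Psi$.

Subdivide this path into edges of length at most $\tau/2$, making each $b_s$ a vertex. This requires $O(q^{18})$ edges. The diamond of an edge lies within $\tau/2$ of the path, so it avoids $U$. It also lies in the vertical strip over that edge, so the interiors of these diamonds are disjoint.

Finally, the diamond of $[o^-,o^+]$ contains the diamonds of all its subsegments. It also contains the disk of radius 5 around its center. That disk contains the remaining small diamonds, and it contains $U$ in its interior. □

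### C.2 The instance

Generation 0 consists of the gadget above. On each edge of the path of a gadget, place a similar copy of the gadget, with $o^-$ and $o^+$ mapped to the endpoints of the edge. Stop when there are $q^{12}=\delta^{-2}$ generations. For large $q$, the number $Q$ of gadgets is at most $\exp(q^{13})$. We choose $q=\lfloor(\ln n)^{1/14}\rfloor$, so that $qQ=n^{o(1)}$.

Let $\sigma_g$ be the scale factor of gadget $g$, and put $S=\sum_g\sigma_g$. The base segments of one generation form a path from $o^-$ to $o^+$, so their scale factors sum to at least 1. Hence $\delta^2S\ge1$.

The depot is $o^-$, and all targets of all gadgets are neighborhoods. By Lemma 2(d), the copies of $U$ are pairwise disjoint compact sets that avoid the depot. Lemma 2(c) therefore gives

$$L^*\ge q\delta^2S/5.\tag{C1}$$

The paths of the last generation form a path $\Gamma$ that contains every $b_s$ of every gadget and has length at most $20+25\delta^2S$. Add all round trips from $b_s$ to $a_s$, and return directly from $o^+$ to the depot. The resulting *base route* has length at most

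$$40+25\delta^2S+4q\tau S\le66\,\delta^2S.\tag{C2}$$

We now add *carrier* disks. Gadget $g$ receives $t_g=\lceil n\sigma_g/(4qS)\rceil$ layers. Each layer consists of $q$ ordered pairs of carriers, and each carrier is a translate of that gadget's copy of $B$.

Choose the translations to be distinct and sufficiently small. Each carrier then contains all points $a_s,z_s^\pm$ of its gadget, contains no target, and avoids the depot and all disks of other gadgets. Within a gadget, the carriers are distinct and congruent, and so are the smaller targets. The instance is thus reduced.

The number of pairs is $R=q\sum_gt_g\le n/4+qQ$. Hence, for large $n$, there are $1+qQ+2R\le n$ locations.

### C.3 Counting the tours served by a cut

In each layer, assign the $q$ pairs bijectively to the $q$ targets of the gadget. There are $(q!)^{R/q}\ge(q/e)^R$ assignments.

Each assignment defines a tour, as follows. The targets appear in the order of their points $b_s$ along $\Gamma$. Each target is immediately preceded by the first members of its pairs and immediately followed by their second members, in order of layer.

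Fix $\eta$. A pair $(i,j)$ assigned to target $s$ is *matched* if $\eta_i-\eta_j$ lies in the corresponding copy of $C_s$. By Lemma 2(b), each pair can be matched at no more than one target.

To bound (5), follow the base route. On reaching $a_s$, visit that target and its carriers in one of two ways.

- Visit all its carriers at $a_s$, and walk to the target and back. This costs at most $2\delta^2\sigma_g$.
- If some assigned pair $(i,j)$ is unmatched, choose $z\in\{z_s^+,z_s^-\}$ with $(\eta_i-\eta_j)^\top(z-a_s)\le0$. Jump from $a_s$ to $z$ inside $D_i$, and jump back inside $D_j$. Visit the target and the carriers between $i$ and $j$ at $z$, and visit the other carriers at $a_s$. This costs at most 0.

Thus a target contributes only if all its $t_g$ pairs are matched. In that case, its contribution is at most $2\delta^2\sigma_g\le8q\delta^2S\,t_g/n$. If the tour $x$ has $Y$ matched pairs, (C2) gives

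$$W_\eta(x)\le66\,\delta^2S+8q\delta^2S\,Y/n.$$

By (C1), the inequality $W_\eta(x)\ge\alpha L^*$ forces $Y\ge\alpha n/50$ once $q\ge1650/\alpha$.

At most $2^Rq^{R-\alpha n/50}$ assignments have that many matched pairs. Indeed, choosing the set of matched pairs determines their targets, and every other pair has at most $q$ choices. Therefore

$$\kappa(\alpha L^*)\ge\frac{(q/e)^R}{2^Rq^{R-\alpha n/50}}\ge(2e)^{-n}q^{\alpha n/50}.$$

Since $\ln q=(1/14+o(1))\ln\ln n$, Proposition 5 follows. □

## Appendix D Analysis of random instances

### D.1 The grid

Divide the square into $M=h^{-2}$ cells of side $h=1/\lceil2/r\rceil$, so that $r/3\le h\le r/2$. By Chernoff's inequality and a union bound, with probability $1-o(1)$ every cell initially contains between $nh^2/2$ and $2nh^2$ centers. We fix an instance with this property.

List the cell centers $a_1,\dots,a_M$ in snake order, so that $\|a_{t+1}-a_t\|=h$. Every disk centered in cell $t$ contains $a_t$ and, if $t<M$, also $a_{t+1}$. Traversing the snake in both directions, with a detour to the depot, gives $L^*\le2Mh\le6/r$.

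Select one center from every fortieth cell in each direction, and discard any selected center within $5r$ of the depot. For small $r$, this gives a set $V$ of $\Omega(r^{-2})$ locations whose centers are more than $10r$ apart. Hence $L^*\ge8r|V|$. In particular, $L^*=\Theta(1/r)$ and $r\le L^*$.

### D.2 The lower bound in Theorem 2(a)

A cell is *exceptional* if it is the last cell or is within distance $r$ of the depot. There are at most 65 such cells, and no other cell loses a disk in preprocessing.

In each nonexceptional cell, form $k=\lfloor nh^2/(8w+4)\rfloor$ disjoint pairs of blocks. A block is a fixed ordered list of $2w+1$ disks centered in the cell. The hypothesis on $r$ ensures that $k\ge2\log_2M$ and $k=\Omega(nr^2/(w+1))$.

Construct a random tour that passes through the cells forward and then backward. For each pair, an independent fair coin sends one block to the forward pass and the other to the backward pass. Blocks remain consecutive and keep their internal order. All unused disks, and the depot, are visited in the forward pass at their own cell, before its blocks.

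Fix a cut with memory $w$. The multiplier of the middle disk of a block does not depend on the coins, because its $w$ predecessors and successors are fixed.

In (5), moving from $a_t$ to $a_{t+1}$ and later back costs $2h$ by walking. Alternatively, choose a pair of cell $t$ whose middle disks are $i$ in the forward pass and $j$ in the backward pass. Make the two moves by jumping inside $D_i$ and $D_j$, and visit the other disks of the cell at $a_t$ or $a_{t+1}$. The cost is

$$(\eta_i-\eta_j)^\top(a_{t+1}-a_t),$$

which changes sign when the coin of the pair is reversed.

Hence a nonexceptional cell can be crossed in both directions at nonpositive cost unless all its $k$ coins take prescribed values. Let $Z$ be the number of cells where this happens. The exceptional cells and the detour to the depot each cost at most $2h$, so the value of the cut is at most $2h(66+Z)$.

For this value to reach $\alpha L^*$, we need $Z\ge z:=\lceil\alpha L^*/(2h)-66\rceil$. Since $\alpha\ge Cr^2$, we have $z=\Omega(\alpha/r^2)$. By independence between cells,

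$$\Pr(Z\ge z)\le M^z2^{-kz}\le2^{-kz/2}.$$

Covering all these tours therefore requires at least $2^{kz/2}=\exp(\Omega(\alpha n/(w+1)))$ cuts. □

### D.3 The upper bound in Theorem 2(a)

If $\alpha$ exceeds a small absolute constant, use Proposition 3 with $\varepsilon=1/2$. Otherwise, we can choose $V'\subseteq V$ with $|V'|=\lceil\alpha L^*/(0.8r)\rceil=O(\alpha/r^2)$.

For $v\in V'$, let $N_v$ be the set of locations whose centers are within $4r$ of $c_v$. These sets are disjoint, exclude the depot, and have $O(nr^2)$ elements each.

Given a tour, follow it from $v$ to the first location $v'\notin N_v$. One of the four signed coordinate vectors $u$ satisfies $u^\top(c_{v'}-c_v)\ge2\sqrt2\,r$. Give multiplier $u$ to every location strictly between $v$ and $v'$. Do this for all $v\in V'$, and set all other multipliers to zero.

In (5), the stretch from the exit point of $v$ to the entry point of $v'$ costs at least

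$$u^\top(p_{v'}^--p_v^+)\ge(2\sqrt2-2)r>0.8r.$$

Different stretches share no terms, and all other terms are nonnegative. Hence $W_\eta(x)\ge0.8r|V'|\ge\alpha L^*$.

All these multiplier vectors are supported on $\bigcup_{v\in V'}N_v$, with five possible values for each location. Their number is at most $5^{O(\alpha n)}$. □

### D.4 Sequence-based cuts

To prove Theorem 2(b), let $k=\lceil756/\varepsilon\rceil$. Take a grid of $O(k^8/r^2)$ cells of diameter at most $r/k^4$. Let $I$ consist of the depot and one non-depot location from every cell that has one.

An optimal route for $I$ has length at most $L^*$ and passes within $r/k^4$ of every disk. Lemma 1, with $\rho=r$ and $\ell=L^*$, shows that its length is at least $(1-\varepsilon)L^*$.

Now fix the stages occupied by the locations of $I$. Take an optimal dual solution for the route through $I$ alone, in the resulting order. Extend it to all stages by keeping $\gamma_t$ constant between consecutive locations of $I$.

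In (6), every stage not occupied by $I$ then has zero coefficients. By strong duality, the cut has value at least $(1-\varepsilon)L^*$ at every tour with this placement of $I$. There are at most $n^{|I|}$ placements, and $|I|=O(\varepsilon^{-8}r^{-2})$. □

### D.5 The undirected formulation

*Proof of Proposition 6.* Let $X\neq\emptyset$ be the set of directed tours whose edge vectors belong to a given leaf. Consider the maximum, over cuts with memory 1, of the smallest value (5) on $X$. It is attained, because all multipliers can be projected onto $B$. It suffices to show that this maximum is at least $b$.

Suppose otherwise. By the minimax theorem, there is a probability distribution on triples $(x,p^-,p^+)$, with $x\in X$ and $p_i^\pm\in D_i$, having two properties. First, the expected sum of arc lengths in (5) is less than $b$. Second, conditional on the predecessor and successor of any location $i$, the points $p_i^-$ and $p_i^+$ have the same mean.

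Let $\mathbf 1_e$ indicate that the tour uses edge $e$, and set

$$y_e=\mathbb E[\mathbf 1_e],\qquad p_i=\mathbb E[p_i^-],\qquad p_i^e=\mathbb E[\mathbf 1_e\,p_i^-]=\mathbb E[\mathbf 1_e\,p_i^+]\quad(e\ni i).$$

The last equality holds because the predecessor and successor of $i$ determine $\mathbf 1_e$. These values satisfy (7), by convexity of the disks and because each tour has two edges at $i$. The vector $y$ is an average of tours of the leaf, so it satisfies the constraints of the leaf. By Jensen's inequality, the objective is at most the expected sum of arc lengths, which is less than $b$. This contradicts the bound proved at the leaf. □
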